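# Accelerating Monotone Variational Inequalities with Learned Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluating the operator is the main cost of solving large min-max problems and games. Mirror-Prox needs $O(1/\epsilon)$ evaluations, which is optimal if only the Lipschitz constant is bounded. Linear problems with a decaying spectrum can be solved faster, but no such guarantee has been available for nonlinear monotone operators. We determine the query complexity of this setting. Suppose the operator is Lipschitz with respect to an unknown matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and the domain has radius $R$. Then, for every spectrum, $\min_k\,(k+\lambda_{k+1}R^2/\epsilon)$ queries are necessary and sufficient up to polylogarithmic factors. In particular, for smooth convex-concave problems over linear predictors with bounded features, the optimal rate after $N$ queries is $\tilde\Theta(1/N^2)$. Our algorithms learn online the subspace in which the operator changes quickly. The analysis rests on a cocoercivity inequality for second differences, which holds for every monotone Lipschitz operator.

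## 1 INTRODUCTION

Monotone variational inequalities (VIs) cover convex-concave saddle-point problems and many equilibrium problems in machine learning. Each evaluation of the operator may cost a pass over the data or a round of communication, so it is important to know how many evaluations are needed.

There are two classical answers. The extragradient method and Mirror-Prox [1, 2] use $O(LR^2/\epsilon)$ queries for an $L$-Lipschitz operator, and this is optimal in high dimension [3]. Cutting-plane methods use $\tilde O(d)$ queries in dimension $d$ [4]. Neither bound improves when the operator changes quickly in only a few directions, as is typical of learning problems.

Such structure is known to help for *linear* operators. Liu et al. [5] minimize $\mu$-strongly convex quadratics with $\tilde O(\min_k(k+\sqrt{\lambda_k/\mu}))$ gradients. Bilinear games can be solved with $\tilde O(\epsilon^{-2/3})$ matrix-vector products under Frobenius-norm or entrywise bounds [6, 7, 8].

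For nonlinear monotone operators, the quasi-Newton method of Jiang and Mokhtari [9] has rate $O(\min\{1/N,\sqrt d/N^{1.25}\})$. It needs a Lipschitz Jacobian, and it improves on Mirror-Prox only after about $d^2$ steps. Mokhtari and Patitucci [10] note a similar limitation for dense convex minimization: the quasi-Newton bounds they compare do not beat the better of acceleration and cutting planes by more than logarithms. To our knowledge, it has been open whether the spectral rates of linear problems extend to nonlinear monotone operators.

In this work, we show that they do, with no assumption of differentiability. We propose two Subspace-Learning ExtraGradient (SLEG) algorithms. SLEG-Secant is deterministic and dimension-free, and it converges at rate $\tilde O(1/N^2)$ under a trace bound. SLEG-Line is randomized and is optimal for every spectrum, up to polylogarithmic factors.

Both algorithms keep a subspace as their model of the operator. An extragradient step that agrees with the model yields a cut, and a step that disagrees enlarges the subspace. The main difficulty is to bound the number of disagreements. We show that, after probing one random parallel line, a constant fraction of them are explained by a single linear map.

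## 2 PRELIMINARIES

### 2.1 Problem Setup

Let $X\subset\mathbb R^d$ be a known compact convex set contained in the Euclidean ball of radius $R$ about the origin. A query at any $z\in\mathbb R^d$ returns $F(z)$, where $F:\mathbb R^d\to\mathbb R^d$. The goal is a point $\hat z\in X$ with
$$\mathrm{Err}(\hat z):=\max_{u\in X}\langle F(u),\hat z-u\rangle\le\epsilon .$$
We count queries and do not restrict other computation. We write $\|v\|_M=\sqrt{v^\top Mv}$.

**Assumption 1.** There is a matrix $M\succeq0$ such that $\langle u,F(x)-F(y)\rangle\le\|u\|_M\|x-y\|_M$ for all $u,x,y\in\mathbb R^d$.

**Assumption 2.** $F$ is monotone: $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^d$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M$, and set $\lambda_i=0$ for $i>d$. The algorithm knows a bound $L\ge\lambda_1$ and nothing else about $M$. Define
$$N^*:=\min_{k\ge0}\Big(k+\frac{\lambda_{k+1}R^2}{\epsilon}\Big),\qquad \kappa:=2+\frac{LR^2}{\epsilon},\qquad \ell:=\log_2(d\kappa).$$
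The choices $k=0$ and $k=d$ correspond to Mirror-Prox and to cutting planes.

### 2.2 Examples

Taking $M=LI$ gives the usual Lipschitz class.

For a bilinear game, $F(x,y)=(A^\top y,-Ax)$, and we may take $M=\mathrm{diag}((A^\top A)^{1/2},(AA^\top)^{1/2})$. Then $N^*=O(1+(\|A\|_FR^2/\epsilon)^{2/3})$.

A nonlinear example is $F(z)=\mathbb E_\xi[\Phi_\xi^\top G_\xi(\Phi_\xi z)]$, where $\Phi_\xi$ is a feature matrix and $G_\xi$ is monotone and $\beta$-Lipschitz. This includes every smooth convex-concave loss of linear predictions. By Cauchy–Schwarz, Assumption 1 holds with $M=\beta\,\mathbb E[\Phi_\xi^\top\Phi_\xi]$. Bounded features therefore bound $\operatorname{tr}M$, and $N^*=O(1+\sqrt{\operatorname{tr}(M)R^2/\epsilon})$. If $\lambda_i\le i^{-\alpha}$, then $N^*=O(1+(R^2/\epsilon)^{1/(1+\alpha)})$.

## 3 ACCELERATING VIs WITH LEARNED SUBSPACES

### 3.1 Accuracy and Weighted Regret

For points $z_i\in X$ and a probability vector $p$, let
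$$\mathrm{regret}(p):=\max_{u\in X}\sum_ip_i\langle F(z_i),z_i-u\rangle .$$
Following [4], we call $p$ a *certificate* if $\mathrm{regret}(p)\le\epsilon$. Whether a certificate exists can be decided without further queries.

If $F$ is monotone, then $\bar z=\sum_i p_iz_i$ satisfies $\mathrm{Err}(\bar z)\le\mathrm{regret}(p)$. For saddle-point problems, the regret also bounds the duality gap of $\bar z$. Without monotonicity, a certificate is a solution of the expected VI [11].

**Normalization.** Replace $X$ by $X/R$ and $F$ by $z\mapsto(R/\epsilon)F(Rz)$. This multiplies $M$ by $R^2/\epsilon$. In the algorithms, the lemmas and the upper-bound proofs we therefore assume
$$R=\epsilon=1,\qquad M+I\preceq\kappa I .$$
In particular, $F$ is $\kappa$-Lipschitz. Theorems are stated in the original units.

### 3.2 Algorithms

The model is a subspace $W$. It predicts that, after projection onto $W^\perp$, the operator has Lipschitz constant $O(h)$ along $W^\perp$.

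**Algorithm 1: Run$(h)$, for $h\ge1$.**
Set $H=h+64\kappa^2/h$, $\gamma=\mathcal N(0,I/(36h))$, $K=\mathbb R^d$ and $W=\{0\}$. Repeat the following round.

1. Let $P$ be the orthogonal projector onto $W^\perp$, and let $S=hP+H(I-P)$. Let $c$ be the centroid of $\gamma$ restricted to $K$.
2. Compute, and query $F$ at, the two points
$$x=\arg\min_{u\in X}\|u-c\|_S,\qquad z=\arg\min_{u\in X}\ \langle F(x),u\rangle+\tfrac12\|u-c\|_S^2 .$$
Let $e=F(z)-F(x)$.
3. If $\|e\|_{S^{-1}}\le\frac12(\|z-x\|_S+1)$, **accept**. Set $g=S(c-z)+e$ and replace $K$ by $K\cap\{w:\langle g,w-c\rangle\le0\}$. If the accepted points $z$ admit a certificate, return it.
4. Otherwise **reject**. Set $t=\|P(z-x)\|$ and $s=P(z-x)/t$, and enlarge $W$ by one of the two rules below.

SLEG calls Run$(h)$ for $h=1,2,4,\dots$ and aborts each call after $100h$ queries. Any output is a valid certificate.

For a unit direction $s$, we write the *slope* of $F$ as
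$$a(y,t):=\frac{F(y+ts)-F(y)}{t}.$$

#### 3.2.1 A Deterministic Algorithm: SLEG-Secant

On rejection, add $s$ and $a(x,t)$ to $W$. This takes one more query.

#### 3.2.2 An Optimal Algorithm: SLEG-Line

A large slope may be caused by a tiny component of $s$ along a top eigenvector of $M$. The slope itself need not point toward that eigenvector, and its direction can change with $x$. A single secant may thus reveal little about $M$, so the second rule also probes a random parallel line.

Let $m=\lceil10+3\ell\rceil$. On rejection, draw a fresh $b\sim\mathcal N(0,400I)$ and add to $W$ all the slopes
$$a(y,2^jt),\qquad y\in\{x,b\},\quad j=0,\dots,m .$$
This takes $2m+3$ more queries and adds at most $2m+2$ dimensions.

## 4 THEORETICAL ANALYSIS

Proofs omitted here are given in full in Appendix A. Appendix B lists the standard facts we use.

### 4.1 Accepted and Rejected Rounds

The first two lemmas use only Assumption 1. The first shows that the dimension of the model contributes additively to the cost.

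**Lemma 1.** If the $n$ rounds accepted so far admit no certificate, then $n\le45h+2.5\dim(W)\ln(9\kappa)$.

**Lemma 2.** In a rejected round, $1/(2\kappa)\le t\le2$ and $\|Pa(x,t)\|>h/4$.

Let $Z$ be the number of rejections in Run$(h)$ when it is not aborted. Each accepted round uses two queries, so by Lemma 1 the total number of queries is at most
$$92h+O(\log\kappa)\,Z\ \ \text{(Secant)},\qquad 92h+O(\ell^2)\,Z\ \ \text{(Line)}.\tag{1}$$
It remains to bound $Z$.

### 4.2 Performance of SLEG-Secant

Let $\nu_k^2$ be the product of the arithmetic mean and the geometric mean of $\lambda_1,\dots,\lambda_k$. Then $\nu_k\le\operatorname{tr}(M)/k$.

**Theorem 1.** Under Assumption 1, for every $k\ge1$, SLEG-Secant returns a certificate within $O(k\log\kappa+\nu_kR^2/\epsilon)$ queries. In particular, it uses $O\big(\log\kappa+\sqrt{\operatorname{tr}(M)R^2\log\kappa/\epsilon}\big)$ queries.

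*Proof.* Suppose there are $k$ rejections, with directions $s_i$ and slopes $a_i$. The $s_i$ are orthonormal. By Lemma 2, each $a_i$ is at distance more than $h/4$ from the span of the earlier slopes. By Assumption 1, $a_i=M^{1/2}y_i$ with $\|y_i\|\le\|s_i\|_M$. With $Y=[y_1,\dots,y_k]$,
$$(h/4)^{2k}<\det(Y^\top MY)\le\lambda_1\cdots\lambda_k\det(Y^\top Y)\le\lambda_1\cdots\lambda_k\prod_i\|s_i\|_M^2\le\nu_k^{2k}.$$
Here we used Hadamard's inequality, the AM–GM inequality, and Ky Fan's bound $\sum_i\|s_i\|_M^2\le\lambda_1+\dots+\lambda_k$.

Thus $Z<k$ whenever $h\ge4\nu_k$. By (1), a run with $h\ge\max(4\nu_k,Ck\log\kappa)$ finishes within its budget, for an absolute constant $C$. The budgets grow geometrically, which gives the first bound. Optimizing $k$ gives the second. ∎

### 4.3 Performance of SLEG-Line

**Theorem 2.** Under Assumptions 1 and 2, for every $k\ge0$, SLEG-Line returns a certificate after an expected number of queries
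$$O\big(k\ell^3+(1+\lambda_{k+1}R^2/\epsilon)\,\ell^2\big).$$
In particular, it uses $O((1+N^*)\ell^3)$ queries in expectation.

Let $\bar M=M+I$ and $\|v\|_*=\|v\|_{\bar M^{-1}}\le\|v\|$. Assumption 1 also holds for $\bar M$, so $\|F(x)-F(y)\|_*\le\|x-y\|_{\bar M}$.

For the gradient of a convex function, the Baillon–Haddad theorem [12] gives $\|a(y,t)\|_*^2\le\langle a(y,t),s\rangle$. This fails for monotone operators, as a quarter-turn rotation of the plane shows. However, a version of it holds for *differences* of slopes.

**Lemma 3.** For any $y$, unit vector $s$ and $t>0$, both half-slopes $a'\in\{a(y,t/2),\ a(y+ts/2,t/2)\}$ satisfy
$$\|a'-a(y,t)\|_*^2\le4\langle a(y,t),s\rangle .$$

*Proof.* Let $y'=y+ts$, $o=(y+y')/2$ and $\bar g=(F(y)+F(y'))/2$. For any $w$, monotonicity gives
$$\langle F(o+w)-F(y),\,w+ts/2\rangle\ge0,\qquad\langle F(o+w)-F(y'),\,w-ts/2\rangle\ge0 .$$
Averaging yields $\langle\bar g-F(o+w),w\rangle\le\frac{t^2}4\langle a(y,t),s\rangle$. Since $\langle F(o+w)-F(o),w\rangle\le\|w\|_{\bar M}^2$,
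$$\langle\bar g-F(o),w\rangle-\|w\|_{\bar M}^2\le\tfrac{t^2}4\langle a(y,t),s\rangle .$$
The maximum of the left side over $w$ is $\frac14\|\bar g-F(o)\|_*^2$. Finally, $a'-a(y,t)=\pm\frac2t(\bar g-F(o))$. ∎

Applying Lemma 3 on dyadic subintervals relates a slope to the Jacobian of a smoothed operator.

**Lemma 4.** There is a continuous matrix-valued map $J$, depending only on $F$ and $\kappa$, with $\langle u,J(y)v\rangle\le\|u\|_{\bar M}\|v\|_{\bar M}$ and the following property. For any $y$, unit vector $s$ and $t\in[1/(2\kappa),2]$, and for $\tau$ uniform on $[0,t]$,
$$\big(\mathbb E\|J(y+\tau s)s-a(y,t)\|_*^2\big)^{1/2}\le2+2\sqrt{m(\langle a(y,t),s\rangle+1)} .$$

We also need a counting lemma.

**Lemma 5.** Let $V$ be a subspace. Suppose that $v_1,\dots,v_n$ satisfy $\|v_i\|\le\kappa$, $\operatorname{dist}(v_i,V)\le1/4$ and $\operatorname{dist}(v_i,\operatorname{span}(v_1,\dots,v_{i-1}))\ge1$. Then $n\le\dim(V)(1+\log_2\kappa)$.

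These three lemmas give the mistake bound of the model.

**Lemma 6.** If $0\le k\le d$ and $h\ge10^4m^2(1+\lambda_{k+1})$, then SLEG-Line has $\mathbb EZ\le6k(1+\log_2\kappa)$.

*Proof.* Consider a rejected round, and condition on the history just before $b$ is drawn. Define
$$D(y)=\max_{0\le j\le m}\|Pa(y,2^jt)\|,\qquad D=\max(D(x),D(b)).$$
Let $a$ be a slope added in this round with $\|Pa\|=D$. Write $\mu=1+\lambda_{k+1}$. By Lemma 2, $D>h/4\ge2500m^2\mu$. Say that a point $y$ *explains* the round if
$$\|a-J(y)s\|_*\le9m\sqrt D .$$

*Step 1: a random point explains the round with probability at least $1/3$.* Since $Ps=s$, we have $\langle a(y,2^jt),s\rangle\le D(y)$. Let $T=2^mt$. Lemma 3 and the triangle inequality give
$$\|a(y,2^jt)-a(y,T)\|_*\le2m\sqrt{D(y)}\qquad(0\le j\le m).\tag{2}$$
By Lemma 2, $T\ge512\sqrt{d\kappa}$. Hence, whenever $\|y\|\le200\sqrt d$,
$$\|a(y,T)-a(x,T)\|_*\le2\sqrt\kappa\,\|y-x\|/T\le1.\tag{3}$$

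Let $b'$ be an independent copy of $b$, and let $\tau$ be independent and uniform on $[0,t]$. Consider three events.

- $D(b')\le D(b)$. By symmetry, this has probability at least $1/2$.
- $\|b\|,\|b'\|\le200\sqrt d$. By Markov's inequality, this fails with probability at most $0.02$.
- $\|J(b'+\tau s)s-a(b',t)\|_*\le8+8\sqrt{m(D(b')+1)}$. By Lemma 4 and Markov's inequality, this fails with probability at most $1/16$.

When all three hold, (2) and (3) place both $a$ and $a(b',t)$ within $2m\sqrt D+1$ of $a(x,T)$. Since $m\ge13$ and $D\ge1$,
$$\|a-J(b'+\tau s)s\|_*\le4m\sqrt D+10+8\sqrt{2mD}\le9m\sqrt D .$$
So $b'+\tau s$ explains the round with probability at least $0.41$. This point is independent of $b$. As $\tau\le2$, its law is within total variation $0.04$ of $\mathcal N(0,400I)$ by fact (c). An independent sample of $\mathcal N(0,400I)$ therefore explains the round with probability at least $1/3$.

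*Step 2: no point explains many rounds.* Fix $y$ and write $J=J(y)$. Let $U$ be the span of the top $k$ eigenvectors of $M$, let $Q$ project onto $U^\perp$, and let $V=U+JU$. Both $(I-Q)a$ and $QJ(I-Q)s$ lie in $V$. Also $\|Qv\|\le\sqrt\mu\|v\|_*$ for all $v$, and $\|QJQ\|\le\mu$. If $y$ explains the round, then
$$\operatorname{dist}(a,V)\le\|Q(a-Js)\|+\|QJQs\|\le9m\sqrt{\mu D}+\mu\le D/4 .$$
The slopes of earlier rounds lie in $W$, and $\operatorname{dist}(a,W)=D$. Moreover $\|a/D\|\le\kappa$. Apply Lemma 5 to the vectors $a/D$ of the explained rounds. It shows that $y$ explains at most $2k(1+\log_2\kappa)$ rounds.

*Step 3.* Draw one point $y^*\sim\mathcal N(0,400I)$, independently of the entire run. Whether an $i$-th rejection occurs is determined before its $b$ is drawn. Summing Step 1 over $i$ shows that $y^*$ explains at least $\mathbb EZ/3$ rounds in expectation. Step 2 completes the proof. ∎

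*Proof of Theorem 2.* We may assume $k\le d$. Let $h_0=\max(10^4m^2(1+\lambda_{k+1}),\,Ck\ell^3)$ for a large absolute constant $C$. By (1), Lemma 6 and Markov's inequality, a run with $h\ge h_0$ is aborted with probability at most $1/4$. The runs are independent, so the expected number of queries is $O(h_0)\sum_{j\ge0}2^j4^{-j}=O(h_0)$. ∎

**Corollary 1.** Suppose in addition that $F$ is $\mu_0$-strongly monotone, and let $z^*$ solve the VI on $X$. For $\delta\le R/2$, a point within distance $\delta$ of $z^*$ can be found with an expected number of queries
$$O\Big(\min_k\big(1+k+\lambda_{k+1}/\mu_0\big)\,\log^3\!\big(d(2+L/\mu_0)\big)\,\log(R/\delta)\Big).$$

*Proof.* Strong monotonicity gives $\mu_0\|\bar z-z^*\|^2\le\sum_ip_i\langle F(z_i),z_i-z^*\rangle\le\mathrm{regret}(p)$. With $\epsilon=\mu_0R^2/4$, we obtain $\|\bar z-z^*\|\le R/2$. Intersect $X$ with the ball of radius $R/2$ about $\bar z$, recenter, and repeat. ∎

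### 4.4 Optimality

**Theorem 3.** There are absolute constants $c,C>0$ such that the following holds for every spectrum $\lambda_1\ge\dots\ge\lambda_d\ge0$ and all $R,\epsilon>0$. Suppose a randomized algorithm makes at most $N$ queries and attains $\mathrm{Err}\le\epsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2 with $M=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Then $N\ge cN^*-C$. This holds even when $F$ is affine.

Thus nonlinearity and ignorance of $M$ together cost at most a polylogarithmic factor.

### 4.5 Comparison

*Table 1: Query complexity, up to polylogarithmic factors.*

| Method | Operator | Queries |
|---|---|---|
| Mirror-Prox [2] | Lipschitz | $\lambda_1R^2/\epsilon$ |
| Cutting planes [4] | bounded | $d$ |
| Jin et al. [6] | bilinear game | $(\lVert A\rVert_FR^2/\epsilon)^{2/3}$ |
| Theorem 1 | Assumption 1 | $\sqrt{\operatorname{tr}(M)R^2/\epsilon}$ |
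| Theorems 2 and 3 (tight) | Assumptions 1, 2 | $\min_k(k+\lambda_{k+1}R^2/\epsilon)$ |

For example, let $R=1$, $\lambda_i=i^{-2}$ and $d=1/\epsilon$. The first two rows give $1/\epsilon$, whereas the true complexity is $\tilde\Theta(\epsilon^{-1/3})$. When a low-dimensional block is known in advance, one can nest a gradient method inside a cutting-plane method [13], which multiplies their costs. In Lemma 1 the costs add.

Several ingredients have precedents. Cheng et al. [14] learn a model online inside Mirror-Prox and bound the rate by the model's errors, and [9] does so with a Jacobian model. The accept-or-learn test follows the smooth-until-proven-guilty method for bilinear games [7]. The vector $g$ is the separating direction of Solodov and Svaiter [15] and Tseng [16]. Centroid arguments for margin bounds appear in [17]. Our lower bound uses Gaussian conditioning and the least singular value, as do [18, 19]. To our knowledge, Lemma 3 and its use with a random parallel line are new.

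## 5 CONCLUSION

The query complexity of a monotone VI that is Lipschitz with respect to an unknown matrix is $\tilde\Theta(\min_k(k+\lambda_{k+1}R^2/\epsilon))$, the same as for affine operators with a known matrix. The result concerns queries only. The algorithms compute exact centroids, and they evaluate $F$ outside $X$. It remains open whether randomization and the $\log d$ factors in Theorem 2 are necessary, and whether the same rate is attainable with cheap iterations.

## A Missing Proofs

### A.1 Proofs for Section 4.1

**Proof of Lemma 1.** There is no certificate, so by the minimax theorem some $u\in X$ satisfies $\langle F(z),z-u\rangle>1$ in every accepted round.

Fix such a round. Optimality of $z$ gives $\langle F(x)+S(z-c),u-z\rangle\ge0$. Since $g=F(z)-[F(x)+S(z-c)]$, we get $\langle g,z-u\rangle>1$. In particular, $g\ne0$.

Let $r=\|c-z\|_S$. Projection onto $X$ is nonexpansive in $\|\cdot\|_S$, so $\|z-x\|_S\le r$. The test then gives $\|e\|_{S^{-1}}\le(r+1)/2$. Hence $\langle g,c-z\rangle\ge(r^2-r)/2$ and $\|g\|_{S^{-1}}\le(3r+1)/2$. It follows that
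$$\langle g,c-u\rangle>1+\tfrac12(r^2-r)\ge\tfrac16(3r+1)\ge\tfrac13\|g\|_{S^{-1}} .$$
The matrices $S$ increase as $W$ grows, so this inequality remains true with the current $S$. We use the current $S$ from now on. Thus $K\supseteq u+\mathcal C$, where
$$\mathcal C=\{v:\ |\langle g,v\rangle|\le\tfrac13\|g\|_{S^{-1}}\text{ for every accepted }g\}.$$

Let $\gamma'=\mathcal N(0,S^{-1}/36)$. Under $\gamma'$, each constraint of $\mathcal C$ allows two standard deviations, so $\gamma'(\mathcal C)\ge0.95^n$ by fact (b). Since $S\succeq hI$,
$$d\gamma'/d\gamma\le(H/h)^{\dim(W)/2}\le(9\kappa)^{\dim W}.$$
Facts (a) and (c) now give
$$(1-e^{-1})^n\ge\gamma(K)\ge e^{-18h}\gamma(\mathcal C)\ge e^{-18h}(9\kappa)^{-\dim W}\,0.95^n ,$$
where $e$ in this display is Euler's number. Taking logarithms yields $0.4n\le18h+\dim(W)\ln(9\kappa)$. ∎

**Proof of Lemma 2.** Let $\delta=z-x$ and $r=\|\delta\|_S$. Then $\|\delta\|\le r/\sqrt h$ and $\|(I-P)\delta\|\le r/\sqrt H$. Since $hH\ge64\kappa^2$, rejection implies
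$$\frac{r+1}2<\|e\|_{S^{-1}}\le\frac{\|Pe\|}{\sqrt h}+\frac{\kappa\|\delta\|}{\sqrt H}\le\frac{\|Pe\|}{\sqrt h}+\frac r8 .$$
Also $\|F(z)-F(x+P\delta)\|\le\kappa r/\sqrt H\le\sqrt h\,r/8$. Therefore
$$\|P(F(x+P\delta)-F(x))\|>\sqrt h\,(r/4+1/2)\ge ht/4+1/2 .$$
The left side is at most $\kappa t$, so $t\ge1/(2\kappa)$. Dividing by $t$ gives the bound on the slope. Finally, $t\le\|\delta\|\le2$. ∎

### A.2 Proofs for Section 4.3

**Proof of Lemma 4.** Let $\rho=1/(4\kappa^2\sqrt d)$ and $\tilde F(y)=\mathbb EF(y+\rho\xi)$, where $\xi\sim\mathcal N(0,I)$. Let $J$ be the Jacobian of $\tilde F$. Averaging preserves Assumptions 1 and 2. This gives the stated bound on $J$, and it lets us apply Lemma 3 to $\tilde F$.

We have $\|\tilde F(y)-F(y)\|\le\kappa\rho\sqrt d=1/(4\kappa)$. So the slopes of $F$ and $\tilde F$ over a segment of length $t\ge1/(2\kappa)$ differ by at most $1$. Moreover, $J(y)=\mathbb E\nabla F(y+\rho\xi)$, and $\|\nabla F\|\le\kappa$ almost everywhere. By fact (c), $J$ is $(\kappa/\rho)$-Lipschitz in operator norm.

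Let $A_j$ be the slope of $\tilde F$ along $s$ over the dyadic subinterval of $[0,t]$ of length $2^{-j}t$ that contains $\tau$. A slope is the average of its two half-slopes, so $(A_j)$ is a martingale. Its increments are orthogonal in the inner product of $\|\cdot\|_*$. By Lemma 3,
$$\mathbb E\|A_m-A_0\|_*^2\le4\sum_{j<m}\mathbb E\langle A_j,s\rangle=4m\langle A_0,s\rangle\le4m(\langle a(y,t),s\rangle+1).$$
Finally, $\|A_0-a(y,t)\|\le1$ and $\|A_m-J(y+\tau s)s\|\le(\kappa/\rho)2^{1-m}\le1$. The triangle inequality completes the proof. ∎

**Proof of Lemma 5.** Let $p=\dim V$. If $p=0$, the hypotheses force $n=0$. If $n<2p$, the claim follows from $\kappa\ge2$. So assume $q:=n/p\ge2$.

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $[v_1,\dots,v_n]$. Their product equals the product of the successive distances, so it is at least $1$. We have $\sum_{i\le p}\sigma_i^2\le n\kappa^2$. Projecting the columns onto $V$ gives an approximation of rank at most $p$, so $\sum_{i>p}\sigma_i^2\le n/16\le(n-p)/8$. By AM–GM,
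$$1\le(q\kappa^2)^p\,8^{-(n-p)} .$$
Hence $8^{q-1}\le q\kappa^2\le2^{q-1}\kappa^2$, which gives $q\le1+\log_2\kappa$. ∎

### A.3 Proofs for Section 4.4

**Lemma 7.** There is an absolute constant $c_0>0$ such that the following holds for all large $n$. Let $B$ be an $n\times(n+1)$ standard Gaussian matrix. If an algorithm makes at most $c_0n$ adaptive products $Bv$ or $B^\top y$ and outputs $\hat v$, then $\|B\hat v\|\ge c_0\|\hat v\|/\sqrt n$ with probability at least $0.95$.

*Proof.* Fix the algorithm's randomness, and let it query $\hat v$ last, for a total of $q\le c_0n+1$ products. By Gram–Schmidt, we may assume that the right queries are orthonormal, and likewise the left queries. Let $V$ and $Y$ be their current spans.

Given the past, the block of $B$ from $V^\perp$ to $Y^\perp$ is standard Gaussian. A new right query therefore returns a vector in $Y$ determined by earlier answers, plus a standard Gaussian on $Y^\perp$. The symmetric statement holds for left queries.

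We simulate these answers using a *square* Gaussian matrix $B'$ of size $n+1$. Let $E\subset\mathbb R^n$ be the span of the left queries and the right answers so far. The simulator maintains a linear isometry $\iota:E\to\mathbb R^{n+1}$.

- On a left query $y$, it extends $\iota$ to $E+\operatorname{span}(y)$ by any fixed rule and returns $B'^\top\iota y$.
- On a right query $v$, it writes $B'v=\iota w+w'$ with $w\in E$ and $w'\perp\iota E$. It draws a uniform unit vector $\omega\in E^\perp$, returns $w+\|w'\|\omega$, and sets $\iota\omega=w'/\|w'\|$.

Since $\iota$ preserves inner products, each simulated answer has the correct conditional law, with one exception. The squared length $\|w'\|^2$ is $\chi^2_{p+1}$ instead of $\chi^2_p$, where $p=n-\dim E\ge n-q$. The divergence between these laws is a Bregman divergence of $\ln\Gamma$, so
$$\mathrm{KL}(\chi^2_{p+1}\,\|\,\chi^2_p)\le\tfrac18(\ln\Gamma)''(p/2)\le1/p .$$
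By the chain rule and Pinsker's inequality, the true and simulated transcripts are within total variation $\sqrt{q/(2(n-q))}$.

The quantity $\|B\hat v\|$ is a function of the transcript. In the simulation, that function equals $\|B'\hat v\|\ge\sigma_{\min}(B')\|\hat v\|$. Fact (d) finishes the proof for small enough $c_0$. ∎

**Proof of Theorem 3.** By rescaling, assume $R=\sqrt2$. Let $n$ be large with $2n\le d$, and write $B=[A,g]$ with $A$ square. Let $u$ be a left singular vector for $\sigma_{\min}(A)$. For an absolute constant $C_0\ge1$, each of the following holds with probability at least $0.99$:
$$\|A\|\le C_0\sqrt n,\qquad\sigma_{\min}(A)\le\frac{C_0}{\sqrt n},\qquad|\langle u,g\rangle|\ge\frac1{C_0},\qquad\|A^{-1}g\|\le C_0\sqrt n .$$
The first two follow from fact (d). The third holds because $g$ is independent of $A$. The fourth holds because $(-A^{-1}g,1)$ spans $\ker B$, which is a uniformly random line.

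Set $\theta=1/(C_0\sqrt n)$, $X=\{(x,y,0):x,y\in\mathbb R^n,\ \|x\|,\|y\|\le1\}$, and
$$F(x,y,\cdot)=\lambda_{2n}\theta\,(A^\top y,\ -Ax-\theta g,\ 0).$$
This operator is monotone, and on the first event it satisfies Assumption 1. A query to $F$ costs two products with $B$ or $B^\top$. For an output $(\hat x,\hat y,0)$,
$$\mathrm{Err}=\lambda_{2n}\theta\max_{\|x\|,\|y\|\le1}\big[y^\top(A\hat x+\theta g)-\hat y^\top(Ax+\theta g)\big]\ge\lambda_{2n}\theta\,\|A\hat x+\theta g\| ,$$
because $x=-\theta A^{-1}g$ is feasible on the fourth event.

Suppose $N\le c_0n/2$. We bound the residual in two ways: by its inner product with $u$, and by Lemma 7 with $\hat v=(\hat x,\theta)$. With probability at least $0.91$, the instance is valid and
$$\sqrt n\,\|A\hat x+\theta g\|\ge\max\big(C_0^{-2}-C_0\|\hat x\|,\ c_0\|\hat x\|\big).$$
The right side is at least a positive absolute constant. So $\mathrm{Err}\ge c_1\lambda_{2n}R^2/n$ for an absolute $c_1>0$.

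Now let $n$ be the largest integer with $2n\le d$ and $c_1\lambda_{2n}R^2/n>\epsilon$, or $n=0$ if there is none. A correct algorithm fails with probability at most $1/3$ on valid instances. Hence either $n$ is bounded by an absolute constant or $N>c_0n/2$. By maximality of $n$,
$$N^*\le2n+1+\lambda_{2n+2}R^2/\epsilon\le2n+1+(n+1)/c_1 .$$
Therefore $N\ge cN^*-C$. ∎

## B Useful Facts

**(a) Grünbaum's inequality [20].** Under a log-concave probability density, every closed halfspace containing the centroid has mass at least $1/e$.

**(b) Šidák's inequality [21].** If $v$ is a centered Gaussian vector, then $\Pr(|\langle g_i,v\rangle|\le r_i\ \text{for all } i)\ge\prod_i\Pr(|\langle g_i,v\rangle|\le r_i)$.

**(c) Gaussian shifts.** Let $\gamma=\mathcal N(0,\sigma^2I)$. The total variation distance between $\gamma$ and its shift by $u$ is at most $\|u\|/(\sigma\sqrt{2\pi})$. If $\mathcal C=-\mathcal C$, then
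$$\gamma(u+\mathcal C)=e^{-\|u\|^2/(2\sigma^2)}\int_{\mathcal C}\cosh(\langle u,v\rangle/\sigma^2)\,d\gamma(v)\ge e^{-\|u\|^2/(2\sigma^2)}\gamma(\mathcal C).$$

**(d) Extreme singular values.** Let $A$ be an $n\times n$ standard Gaussian matrix. Then $\mathbb E\|A\|\le2\sqrt n$, and $\Pr(\sigma_{\min}(A)\le r/\sqrt n)\le2.35\,r$ for all $r>0$ [22]. There is an absolute constant $C_0$ such that, for all large $n$, $\sigma_{\min}(A)\le C_0/\sqrt n$ with probability at least $0.99$ [23].
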